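\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\vs}{v_{\mathrm{sym}}}
\newcommand{\e}{\varepsilon}

\title{Volumes of sets of singular matrices, without tubes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $1\le\mu<n$. We give a short computation of the volume of the set of real,
and of real symmetric, $n\times n$ matrices of Frobenius norm one and corank at
least $\mu$. Each volume, divided by that of a sphere of the same dimension, is
a quotient of two moments of Gaussian determinants, and we evaluate these by row
and column operations. This proves the formulas of Lerario with a necessary
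correction: as printed, they lack a factor equal to the codimension. It also
shows that, for fixed $\mu$ and $n\to\infty$, the normalized volumes are
asymptotic to explicit multiples of
$$n^{\frac{\mu^2}{2}}\qquad\text{and}\qquad n^{\frac{\mu(\mu+1)}{4}}.$$
Both parities of $n-\mu$ are covered.
\end{abstract}

\maketitle

\section{Introduction}

How large is the set of real matrices of norm one and given corank? The question
arises in the study of condition numbers, and whenever one counts the real
matrices of low rank in a random linear space \cite{EK,EKS,LL}. Lerario \cite{L}
treated it for square and for symmetric matrices by measuring thin tubes around
these sets. Our purpose is to reach his results by a more direct route.

Throughout, $1\le\mu<n$ and $r=n-\mu$. As in \cite{L}, $\Sigma^\mu$ is the set
of complex $n\times n$ matrices of Frobenius norm one and corank at least $\mu$,
and $|X|$ is the volume of a semialgebraic set $X$ in its own dimension.

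\subsection{The complex case}
We recall this case only for comparison. The normalized volume of a complex
projective variety is its degree, so that (see \cite[Section 2]{L})
\begin{equation}\label{complex}
\frac{|\Sigma^\mu|}{|S^{2n^2-2\mu^2-1}|}
=\prod_{k=1}^{\mu}\frac{\Gamma(n+k)\,\Gamma(k)}{\Gamma(r+k)\,\Gamma(\mu+k)}.
\end{equation}

\subsection{The real case}
The quantities to be computed are
$$v(n,\mu)=\frac{|\Sigma^\mu\cap\RR^{n\times n}|}{|S^{n^2-\mu^2-1}|},
\qquad
\vs(n,\mu)=\frac{|\Sigma^\mu\cap\Sym(n,\RR)|}
{\big|S^{\frac{n(n+1)}2-\frac{\mu(\mu+1)}2-1}\big|}.$$
The first is obtained from \eqref{complex} by halving every argument.

\begin{thm}[Square matrices]\label{square}
$$v(n,\mu)=\prod_{k=1}^{\mu}
\frac{\Gamma\left(\frac{n+k}2\right)\Gamma\left(\frac k2\right)}
{\Gamma\left(\frac{r+k}2\right)\Gamma\left(\frac{\mu+k}2\right)}.$$
\end{thm}

\begin{example}[Determinant zero]
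For $\mu=1$ this is $\sqrt\pi\,\Gamma(\frac{n+1}2)/\Gamma(\frac n2)$, the value
found in \cite{EK,EKS}.
\end{example}

\begin{thm}[Symmetric matrices]\label{symmetric}
Put
$$F(r,\mu)=2^{\mu/2}\prod_{k=1}^{\mu}
\frac{\Gamma\left(\frac r2+k\right)\Gamma\left(\frac{k+1}2\right)}
{\Gamma\left(\frac{r+k}2\right)\Gamma\left(k+\frac12\right)}.$$
If $r$ is odd, then $\vs(n,\mu)=F(r,\mu)$. If $r$ is even, then
$$\vs(n,\mu)=F(r+1,\mu)\;\EE\big[(1-\tau/2)^{\mu/2}\big],$$
where $\tau$ has the beta distribution with parameters $\frac{\mu+1}2$ and
$\frac r2$.
\end{thm}

The case $\mu=1$ goes back to \cite{LL}. In \cite{L} the answers are expressed
through the constants
$$I_\mu=\frac{\pi^{\mu/2}}{2^{\mu^2/2}}\int_{B\cap\RR^\mu_+}
\prod_{i<j}|\sigma_i^2-\sigma_j^2|\,d\sigma,\qquad
I_{1,\mu}=2^{-\mu}\int_{B}\prod_{i<j}|\lambda_i-\lambda_j|\,d\lambda,$$
where $B$ is the unit ball of $\RR^\mu$. In that notation the theorems read as
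follows.

\begin{cor}[Lerario's formulas, corrected]\label{original}
With $c=\mu^2$,
\begin{equation}\label{L1}
v(n,\mu)=2^{c/2}\Gamma\left(\tfrac c2+1\right)I_\mu\binom n\mu
\frac{\prod_{j=1}^{r}\Gamma(j/2+1)\Gamma(j/2+\mu)}
{\prod_{j=1}^n\Gamma(j/2)\Gamma(j/2+1)}.
\end{equation}
With $c=\mu(\mu+1)/2$ and $r=2m+1$,
\begin{equation}\label{L2}
\vs(n,\mu)=2^{c/2}\Gamma\left(\tfrac c2+1\right)I_{1,\mu}\,
\frac{\Gamma\left(\frac{\mu+1}2\right)}{\sqrt\pi}\binom n\mu
\frac{\prod_{j=0}^{m-1}\frac{\Gamma(j+\mu+3/2)}{\Gamma(j+3/2)}}
{\prod_{k=r+1}^n\Gamma(1+k/2)}.
\end{equation}
\end{cor}

The formulas printed in \cite{L} have $2^{c/2-1}\Gamma(\frac c2)$ in place of
$2^{c/2}\Gamma(\frac c2+1)$. They are right for $\mu=1$, and otherwise too small
by a factor equal to the codimension $c$. The factor is lost in
\cite[Lemma 1]{L}, where the cross-section of a thin tube is given the volume
$|S^{c-1}|\e^c$ instead of $|S^{c-1}|\e^c/c$. The next example confirms the
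correction independently of our proof.

\begin{example}[Rank one]
Let $n=3$ and $\mu=2$. The map $(x,y)\mapsto xy^T$ on $S^2\times S^2$ is a
locally isometric double cover of $\Sigma^2\cap\RR^{3\times3}$, so
$v(3,2)=8\pi^2/|S^4|=3$. The matrices $\pm xx^T$ form two projective planes with
lengths scaled by $\sqrt2$, so $\vs(3,2)=8\pi/|S^2|=2$. Our theorems give these
values. The printed formulas, with $I_2=\pi/16$ and $I_{1,2}=\sqrt2/3$, give
$3/4$ and $2/3$.
\end{example}

\subsection{Asymptotics for the real case}
Each product in Theorems \ref{square} and \ref{symmetric} has only $\mu$
factors, so its growth in $n$ can be read off.

\begin{thm}[Growth in $n$]\label{asymptotic}
For fixed $\mu$ and $n\to\infty$,
\begin{align*}
v(n,\mu)&\sim\Big(\frac n2\Big)^{\frac{\mu^2}2}
\prod_{k=1}^\mu\frac{\Gamma\left(\frac k2\right)}{\Gamma\left(\frac{\mu+k}2\right)},\\
\vs(n,\mu)&\sim2^{\mu/2}\Big(\frac n2\Big)^{\frac{\mu(\mu+1)}4}
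\prod_{k=1}^\mu\frac{\Gamma\left(\frac{k+1}2\right)}{\Gamma\left(k+\frac12\right)}.
\end{align*}
\end{thm}

This contains the orders $\Theta(n^{\mu^2/2})$ and $\Theta(n^{\mu(\mu+1)/4})$
stated in \cite{L}, where the second is derived for odd $r$.

\subsection{Earlier proofs}
The argument of \cite{L} uses Weyl's tube formula, an Eckart--Young theorem,
inclusion--exclusion, a passage from cones to cylinders, and limits of eigenvalue
integrals. It then quotes Selberg's integral and the moments of the determinant
in the Gaussian Orthogonal Ensemble (GOE). We omit these steps and prove the
moment formula. Beyond calculus and linear algebra, the three theorems use only
the coarea formula and the GOE eigenvalue density, without its constant. Two
classical normalizing constants are quoted in the proof of Corollary
\ref{original}, only to convert $I_\mu$ and $I_{1,\mu}$ into gamma functions.

The ingredients have precedents. Beltr\'an \cite{Be} had computed the volume of
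the general real matrices of bounded rank before \cite{L}. We know his paper
through Breiding and Santarsiero \cite{BS}, who adapt his idea to tensors by
integrating over Grassmannians, and we claim no novelty for that device. A volume
element on positive semidefinite matrices of fixed rank is in \cite{U}. Here one
Jacobian serves for square matrices, for symmetric matrices, and for a flat case
whose normalized volume is $1$. Dividing by the flat case, which is an instance
of the linear Blaschke--Petkantschin formula, removes all geometric constants.

The GOE moments are due to Delannay and Le Ca\"er \cite{DL}. Bornemann and
La Croix \cite{BL} rederived them from bordered and bidiagonal matrix models.
Our sum over signs is their Theorem 2.1. Integration over alternate variables is
a classical method \cite{M}, applied to singular values in
\cite[Section 7]{BL}. We apply it with the power of the determinant included in
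the weight, and so need neither the matrix models nor Pfaffians.

\subsection{Structure of the paper}
Section \ref{sec:kernels} turns the volumes into moments. Section \ref{sec:rmt}
evaluates the moments and proves Theorems \ref{square} and \ref{symmetric} and
Corollary \ref{original}. Section \ref{sec:asy} proves Theorem \ref{asymptotic}.

\section{Kernels and the coarea formula}\label{sec:kernels}

All spaces of matrices carry the Frobenius norm. A random element of such a space
is \emph{standard Gaussian} if its density is proportional to $e^{-\|A\|^2/2}$.
We treat two cases together:
$$\begin{array}{lll}
V=\RR^{p\times n}\ \ (p\ge r),\quad&L=\RR^{p\times r},&J(A)=\det(A^TA)^{\mu/2};\\[3pt]
V=\Sym(n,\RR),&L=\Sym(r,\RR),\quad&J(A)=2^{r\mu/2}|\det A|^\mu.
\end{array}$$
Let $S$ be the unit sphere of $V$, and let $Z\subset V$ be the manifold of
matrices of rank $r$, whose dimension is $d=\dim L+r\mu$. Matrices of smaller
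rank form a set of smaller dimension. Hence $v(n,\mu)$ and $\vs(n,\mu)$ are
instances of $|Z\cap S|/|S^{d-1}|$.

\begin{prop}\label{ratio}
If $A\in L$ and $X\in\RR^{r\times r}$ are standard Gaussian, then
$$\frac{|Z\cap S|}{|S^{d-1}|}=\frac{\EE\,J(A)}{\EE\,|\det X|^\mu}.$$
\end{prop}

\begin{proof}
Let $\GG$ be the Grassmannian of $\mu$-planes in $\RR^n$, and let
$\kappa:Z\to\GG$ send a matrix to its kernel. For $T\in\RR^{r\times\mu}$ let
$K_T$ be the kernel of the $r\times n$ matrix $(\mathbf 1\ \ T)$. Give $\GG$ the
$O(n)$-invariant metric for which the chart $T\mapsto K_T$ is isometric at $T=0$.

In the two cases, the matrices with kernel $K_T$ are
$$A\,(\mathbf 1\ \ T)\qquad\text{and}\qquad
(\mathbf 1\ \ T)^TA\,(\mathbf 1\ \ T),$$
with $A\in L$ of rank $r$. Thus $(A,T)$ are local coordinates on $Z$ in which
$\kappa(A,T)=T$, and the fiber over $K_0$ is isometric to $L$ minus a null set.
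At $T=0$ the tangent vector $(\dot A,\dot T)$ is the matrix
$$\begin{pmatrix}\dot A&A\dot T\end{pmatrix},\qquad\text{respectively}\qquad
\begin{pmatrix}\dot A&A\dot T\\(A\dot T)^T&0\end{pmatrix}.$$
So the $\dot T$-directions are orthogonal to the fiber. The map
$\dot T\mapsto A\dot T$ acts separately on $\mu$ columns and multiplies volume by
$\det(A^TA)^{\mu/2}$. In the symmetric case the repeated block stretches each of
the $r\mu$ directions by a further $\sqrt2$. The normal Jacobian of $\kappa$ is
therefore $\mathrm{NJ}=1/J(A)$.

Apply the coarea formula $\int_Zf=\int_{K\in\GG}\int_{\kappa^{-1}(K)}f/\mathrm{NJ}$
(see \cite[Appendix]{H}) to $f(Q)=e^{-\|Q\|^2/2}$. The group $O(n)$ acts on $Z$
by the isometries $Q\mapsto QU^T$, respectively $Q\mapsto UQU^T$. They preserve
$f$, and $\kappa$ is equivariant, so the inner integral does not depend on $K$.
Polar coordinates on the cone $Z$ and on $\RR^d$ now give
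$$\frac{|Z\cap S|}{|S^{d-1}|}=\frac1{(2\pi)^{d/2}}\int_Zf
=\frac{|\GG|}{(2\pi)^{d/2}}\int_LJ(A)e^{-\|A\|^2/2}dA
=\frac{|\GG|}{(2\pi)^{r\mu/2}}\,\EE\,J(A).$$
For $V=\RR^{r\times n}$ almost every matrix has rank $r$, and the left side is
$1$. Hence $|\GG|/(2\pi)^{r\mu/2}=1/\EE|\det X|^\mu$.
\end{proof}

\section{Moments of Gaussian determinants}\label{sec:rmt}

Put $g_k=\prod_{j=1}^k\Gamma(j/2)$, with $g_0=1$, so that
$\prod_{k=1}^\mu\Gamma(\frac{b+k}2)=g_{b+\mu}/g_b$ for integers $b\geq0$.

\subsection{Square matrices}

\begin{proof}[Proof of Theorem \ref{square}]
For standard Gaussian $A\in\RR^{p\times r}$, the number $\det(A^TA)^{1/2}$ is the
product of the distances from each column to the span of the preceding ones.
These are independent variables $\chi_p,\dots,\chi_{p-r+1}$, and
$\EE\chi_j^\mu=2^{\mu/2}\Gamma(\frac{j+\mu}2)/\Gamma(\frac j2)$. Taking $p=n$ and
$p=r$, we get
\begin{equation}\label{gram}
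\EE\det(A^TA)^{\mu/2}=2^{r\mu/2}\frac{g_{n+\mu}\,g_\mu}{g_{2\mu}\,g_n},
\qquad
\EE|\det X|^\mu=2^{r\mu/2}\frac{g_n}{g_\mu\,g_r}.
\end{equation}
By Proposition \ref{ratio},
\begin{equation}\label{vg}
v(n,\mu)=\frac{g_\mu\,g_r}{g_n}\cdot\frac{g_{n+\mu}\,g_\mu}{g_{2\mu}\,g_n},
\end{equation}
which is the stated product.
\end{proof}

\subsection{Symmetric matrices}
Let $A\in\Sym(r,\RR)$ be standard Gaussian, that is, a GOE matrix, and put
$M_r(s)=\EE|\det A|^s$. Proposition \ref{ratio} and \eqref{gram} give
\begin{equation}\label{vsg}
\vs(n,\mu)=\frac{g_\mu\,g_r}{g_n}\,M_r(\mu).
\end{equation}
The eigenvalues of $A$ have density proportional to
$e^{-\|\lambda\|^2/2}\prod_{j<i}|\lambda_i-\lambda_j|$ on $\RR^r$
\cite[Chapter 3]{M}.

\begin{lemma}\label{moments}
Let $s\ge0$ and
$P=\prod_{j=0}^{m-1}\Gamma(j+s+\frac32)/\Gamma(j+\frac32)$. Then
\begin{align*}
M_{2m+1}(s)&=P\,\frac{2^{s/2}\,\Gamma\left(\frac{s+1}2\right)}{\sqrt\pi}
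&&(m\ge0),\\
M_{2m}(s)&=P\,\frac{\Gamma\left(m+\frac12\right)}{\sqrt\pi\,\Gamma(m)}
\int_0^1t^{\frac{s-1}2}(2-t)^{\frac s2}(1-t)^{m-1}dt&&(m\ge1).
\end{align*}
\end{lemma}

\begin{proof}
Both sides of each formula equal $1$ at $s=0$. We may therefore discard factors
independent of $s$, and we write $\propto$ when we do. Let $m=\lfloor r/2\rfloor$,
let all indices start at $0$, and put
$$w(x)=x^se^{-x^2/2},\qquad W(y)=\int_0^yw(x)\,dx,\qquad a=s+\tfrac32.$$

\emph{Summing over signs.}
Order the eigenvalues as $\lambda_i=\e_i\sigma_i$, with $\e_i=\pm1$ and
$0<\sigma_0<\dots<\sigma_{r-1}$. For $j<i$ the sign of $\lambda_i-\lambda_j$ is
$\e_i$, so Vandermonde's formula gives
$$\prod_{j<i}|\lambda_i-\lambda_j|=\det\big[\e_i^{\,i+k}\sigma_i^k\big]_{i,k<r}.$$
Each sign occurs in a single row. Averaging over the signs thus replaces the
entries with $i+k$ odd by zero, and the determinant splits into two blocks. With
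$x_i=\sigma_{2i}$ and $y_i=\sigma_{2i+1}$,
$$M_r(s)\propto\int_{0<x_0<y_0<x_1<\cdots}
\det\big[x_i^{2k}w(x_i)\big]_{i,k<r-m}\,
\det\big[y_i^{2j+1}w(y_i)\big]_{i,j<m}\,dx\,dy.$$

\emph{Integrating in $x$.}
The variable $x_i$ ranges over $(y_{i-1},y_i)$, where $y_{-1}=0$ and $y_m=\infty$.
Integrate the first determinant row by row, and replace each row by its sum with
the preceding ones. The result is $\det[\int_0^{y_i}x^{2k}w\,dx]$. For $k\geq1$,
$$x^{2k}w-(2k-1+s)\,x^{2k-2}w=-(x^{2k-1}w)'.$$
Column operations, from right to left, therefore turn this determinant, up to
sign, into
\begin{equation}\label{reduced}
\det\big[\,W(y_i),\ \ y_iw(y_i),\ \ y_i^3w(y_i),\ \ \dots\,\big]_{i<r-m}.
\end{equation}

\emph{Integrating in $y$.}
We use Andr\'eief's identity
$$\int_{0<y_0<\dots<y_{m-1}}\det[\phi_j(y_i)]\det[\psi_k(y_i)]\,dy
=\det\Big[\int_0^\infty\phi_j\psi_k\Big]_{j,k<m}.$$
(The integrand is symmetric: integrate over $\RR_+^m$, divide by $m!$, and
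expand.) The entries that arise are
\begin{equation}\label{entries}
\int_0^\infty y^{2j+1}w\cdot y^{2k+1}w\,dy=\tfrac12\Gamma(a+j+k)
=\tfrac12\Gamma(a+j)\,p_k(j),
\end{equation}
where $p_k(j)=(a+j)\cdots(a+j+k-1)$ is monic of degree $k$ in $j$. Once the
factor $\frac12\Gamma(a+j)$ is taken out of row $j$, column operations replace
$p_k(j)$ by $j^k$, which is independent of $s$. The product of the extracted
factors is $\propto P$.

If $r=2m+1$, the last row of \eqref{reduced} is $(W(\infty),0,\dots,0)$. After
expanding along it, only the entries \eqref{entries} occur. Hence
$M_r(s)\propto P\,W(\infty)$, and $W(\infty)=2^{(s-1)/2}\Gamma(\frac{s+1}2)$.
This is the first formula.

If $r=2m$, we have the columns \eqref{entries} with $k\le m-2$, and one more
coming from $W$. Substitute $x=y\sqrt{t/(2-t)}$ in the integral defining $W(y)$.
Then $dx=y\,t^{-1/2}(2-t)^{-3/2}dt$ and $(x^2+y^2)/2=y^2/(2-t)$. Integrating
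first in $y$ gives
$$\int_0^\infty y^{2j+1}w\,W\,dy
=\tfrac12\Gamma(a+j)\int_0^1t^{\frac{s-1}2}(2-t)^{\frac s2}(2-t)^j\,dt.$$
For $j<m$ we have $(2-t)^j=\sum_{l<m}\binom jl(1-t)^l$. The terms with $l\le m-2$
are polynomials in $j$ of degree at most $m-2$, so the other columns remove them.
What remains is
$$M_r(s)\propto P\int_0^1t^{\frac{s-1}2}(2-t)^{\frac s2}(1-t)^{m-1}dt\cdot
\det\Big[\tbinom j{m-1},\,1,\,j,\,\dots,\,j^{m-2}\Big]_{j<m}.$$
The last determinant is independent of $s$, which proves the second formula.
\end{proof}

\begin{proof}[Proof of Theorem \ref{symmetric}]
Take $s=\mu$ in the lemma. Then
$$P=\prod_{j=0}^{m-1}\prod_{k=1}^\mu\big(j+k+\tfrac12\big)
=\prod_{k=1}^\mu\frac{\Gamma\left(m+\frac12+k\right)}{\Gamma\left(k+\frac12\right)}.$$
Moreover
$$\frac{g_\mu\,g_r}{g_n}\cdot\frac{\Gamma\left(\frac{\mu+1}2\right)}{\sqrt\pi}
=\prod_{k=1}^\mu\frac{\Gamma\left(\frac{k+1}2\right)}{\Gamma\left(\frac{r+k}2\right)}.$$
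For $r=2m+1$, equation \eqref{vsg} thus reads $\vs(n,\mu)=F(r,\mu)$. For $r=2m$,
divide \eqref{vsg} by the same equation for $n+1$:
\begin{align*}
\frac{\vs(n,\mu)}{F(r+1,\mu)}
&=\frac{\Gamma\left(m+\frac{\mu+1}2\right)}{\Gamma\left(m+\frac12\right)}\cdot
\frac{M_{2m}(\mu)}{M_{2m+1}(\mu)}\\
&=\frac{\Gamma\left(m+\frac{\mu+1}2\right)}{\Gamma(m)\,\Gamma\left(\frac{\mu+1}2\right)}
\int_0^1\Big(1-\frac t2\Big)^{\frac\mu2}t^{\frac{\mu-1}2}(1-t)^{m-1}dt.
\end{align*}
This is $\EE[(1-\tau/2)^{\mu/2}]$.
\end{proof}

\subsection{The constants $I_\mu$ and $I_{1,\mu}$}
The volumes are now known, and it remains to change notation.

\begin{proof}[Proof of Corollary \ref{original}]
Put $h_k=\prod_{j=1}^k\Gamma(1+j/2)=2^{-k}k!\,g_k$. The classical normalizing
constants of the Gaussian singular value and eigenvalue densities are
\cite[Section 17.6]{M}
\begin{align*}
\int_{\RR_+^\mu}e^{-\|\sigma\|^2/2}\prod_{i<j}|\sigma_i^2-\sigma_j^2|\,d\sigma
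&=2^{\mu^2/2}\pi^{-\mu/2}g_\mu h_\mu,\\
\int_{\RR^\mu}e^{-\|\lambda\|^2/2}\prod_{i<j}|\lambda_i-\lambda_j|\,d\lambda
&=2^{3\mu/2}h_\mu.
\end{align*}
Each product is homogeneous of degree $c-\mu$, for the corresponding $c$. By
polar coordinates, its Gaussian integral is $2^{c/2}\Gamma(\frac c2+1)$ times its
integral over the part of the domain lying in $B$. Therefore
$$2^{c/2}\Gamma\left(\tfrac c2+1\right)I_\mu=g_\mu h_\mu,
\qquad\text{respectively}\qquad
2^{c/2}\Gamma\left(\tfrac c2+1\right)I_{1,\mu}=2^{\mu/2}h_\mu.$$
The right sides of \eqref{L1} and \eqref{L2} are then
$$\binom n\mu\frac{h_\mu h_r}{h_n}\cdot\frac{g_{n+\mu}\,g_\mu}{g_{2\mu}\,g_n}
\qquad\text{and}\qquad
\binom n\mu\frac{h_\mu h_r}{h_n}\cdot M_r(\mu).$$
Since $\binom n\mu h_\mu h_r/h_n=g_\mu g_r/g_n$, these are \eqref{vg} and
\eqref{vsg}.
\end{proof}

\section{Asymptotic analysis}\label{sec:asy}

\begin{proof}[Proof of Theorem \ref{asymptotic}]
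Recall that $\Gamma(z+b)/\Gamma(z)\sim z^b$ as $z\to\infty$. In the $k$-th
factors of Theorems \ref{square} and \ref{symmetric}, the parts depending on $n$
are
$$\frac{\Gamma\left(\frac{n+k}2\right)}{\Gamma\left(\frac{r+k}2\right)}
\sim\Big(\frac n2\Big)^{\mu/2}\qquad\text{and}\qquad
\frac{\Gamma\left(\frac r2+k\right)}{\Gamma\left(\frac{r+k}2\right)}
\sim\Big(\frac n2\Big)^{k/2}.$$
Multiplying over $k=1,\dots,\mu$ gives the claim for $v$, and for $\vs$ along odd
$r$. Along even $r$ we have $F(r+1,\mu)\sim F(r,\mu)$. Also $\tau\in[0,1]$ has
mean $(\mu+1)/(n+1)\to0$, so $\EE[(1-\tau/2)^{\mu/2}]\to1$.
\end{proof}

\end{document}
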